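\documentclass{article}

\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prob}[1]{\textsc{#1}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Time--Regret Trade-offs for\\ Online Sleeping Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
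We determine the regret achievable by time-bounded learners in online sleeping combinatorial optimization when at most $f$ of the $d$ elements are unavailable in each round. For every problem with an efficient offline algorithm, every constant $f\ge2$ and every $\gamma\in[0,1)$, we obtain per-action regret $\widetilde O\big(d\sqrt{T\,d^{\gamma+(1-\gamma)f/2}}\big)$ in time $\poly(d,T)\,2^{O(d^\gamma)}$. Under the noisy XOR hypothesis this is optimal up to $d^{o(1)}$ factors for \prob{Online Sabotaged Shortest Path} and four other standard problems. For unrestricted adversaries we prove the converse of the reduction of Kale, Lee and P\'al: their six sleeping problems are polynomially equivalent to online agnostic learning of disjunctions, and hence to one another. Our main tool is a spectral certificate for XOR formulas of any arity that remains valid when the clauses are chosen adaptively.
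\end{abstract}

\section{Introduction}

In online combinatorial optimization, a learner picks in each of $T$ rounds a structured subset of $d$ elements, such as a path in a network, and pays the losses of the elements it picked. In the \emph{sleeping} version some elements are unavailable in each round, and the learner is compared with each action on the rounds in which that action could have been played. Exponential-time algorithms achieve regret $O(d\sqrt{Td})$ in this model \citep{FSSW97,BM07}. \citet{KWA15} asked for an efficient algorithm for paths. \citet{KLP16} showed that such an algorithm, for paths or for any of five other problems, would give an online agnostic learner for disjunctions, and therefore a PAC learner for DNF.

Their result leaves two questions. Is learning disjunctions the only obstacle, or does the combinatorial structure add difficulties of its own? And what can be done efficiently against a restricted adversary, the direction proposed in their conclusion? For routing, a natural restriction is that only a few links are down at a time. We therefore consider adversaries that put at most $f$ elements to sleep per round and are otherwise arbitrary.

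In this paper we answer both questions. First, every sleeping problem with an efficient offline algorithm reduces to online agnostic learning of disjunctions (Section~\ref{sec:reduction}). So the six problems of \citet{KLP16} are complete for this class of problems.

Second, with at most $f$ sleeping elements, regret $\widetilde O(d\sqrt{Td^{f/2}})$ is achievable in polynomial time. As more time is allowed, the factor $d^{f/2}$ decreases smoothly to its value $d$ for exponential-time algorithms (Section~\ref{sec:few}). An improvement by a polynomial factor at any point of this curve would refute the noisy XOR hypothesis (Sections~\ref{sec:hardness} and~\ref{sec:specific}). The algorithms themselves need no assumption.

The main technical result is Theorem~\ref{thm:xor}. It shows that the trade-off between time and number of clauses known for refuting random XOR formulas still holds when an adversary chooses each clause after seeing the signs of the earlier ones. The theorem treats odd and even arity in the same way and has the optimal $\sqrt T$ dependence.

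\subsection{Related Work}

\paragraph{Online Sleeping Optimization.}
Without sleeping, an offline algorithm suffices for efficient no-regret learning \citep{KV05}. With sleeping, efficient algorithms are known when availabilities are stochastic and independent of the losses \citep{NV14}. The connection to disjunctions was found by \citet{KS14}, for the ranking regret of \citet{KNS10}. Learning DNF is now known to be hard under assumptions on random constraint satisfaction \citep{DS16}, local pseudorandom generators \citep{DV21}, and subexponential LWE \citep{Vardi26}.

Our reduction applies the projection technique of \citet{CO18} to a feasible set that changes every round. It then controls regret on many subsequences at once, a theme also studied by \citet{BM07}, \citet{NRRX23} and \citet{DHL24}. Our lower bound follows the use of random formulas by \citet{DLS13}, \citet{BaM16} and \citet{DV21}. Figure~\ref{fig:summary} compares the bounds.

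\paragraph{Local Prediction and Refutation.}
For predictors that depend on two hidden labels, efficient algorithms with near-optimal regret are due to \citet{HKS12} and \citet{Christiano14}. Flattening a tensor into a matrix extends them to $f$ labels, with $d^{\lceil f/2\rceil}$ in place of our $d^{f/2}$ and no trade-off with time.

Offline, the trade-off was established for random XOR formulas by \citet{RRS17}. It was extended to fixed clauses with random signs by \citet{GKM22} and \citet{HKM23}, following \citet{AGK21}. From these last works we borrow the decomposition of clauses by frequently occurring subsets and the Cauchy--Schwarz step. Our matrices are a variant of the Kikuchi matrices of \citet{WEM19}, written with creation operators as in \citet{Hastings20}. Turning a martingale inequality into a learner, in particular through a trace exponential, follows \citet{FRS18}.

What is new is the treatment of the variance. We neither prune rows nor bound degrees. We subtract the quadratic variation inside the exponential, and bound it, on the comparator alone, by quantities of the same kind as the one being estimated.

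\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l||l|l}
{\bf Time per round} & {\bf Per-action regret} & {\bf Source}\\
\hline\hline
$2^{O(d)}$ & $O(d\sqrt{Td})$ & \citet{FSSW97,BM07}\\
\hline
$\poly(d,T)$ & $O(d\sqrt{Td^{f}})$ & one learner for each sleeping set\\
\hline
$\poly(d,T)$ & $\widetilde O(d\sqrt{Td^{f/2}})$, tight & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
\hline
$\poly(d,T)2^{O(d^\gamma)}$ & $\widetilde O(d\sqrt{Td^{\gamma+(1-\gamma)f/2}})$, tight & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
\hline\hline
\end{tabular}
\caption{\label{fig:summary}\small Bounds with at most $f$ sleeping elements per round. Tightness is under Hypothesis~\ref{hyp}, up to $d^{o(1)}$ factors, for polynomially bounded $T$ at which the bound is below the trivial $dT$.}
\end{figure}

\section{Preliminaries}
\label{sec:prelim}

An \emph{instance} consists of a ground set $U$ of $d\ge2$ elements and a family $\D$ of subsets of $U$, called \emph{actions}. We identify an action with its indicator vector. A \emph{problem} is a family of instances.

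The horizon $T$ is known in advance. Round $t$ begins with the adversary announcing a sleeping set $S_t\subseteq U$. The learner then draws $V_t$ from the set $\A_t=\{V\in\D: V\cap S_t=\emptyset\}$ of awake actions. The adversary, who knows the past but not this draw, chooses $\ell_t\in[-1,1]^U$ and reveals it. Rounds with $\A_t=\emptyset$ are skipped. An algorithm has \emph{per-action regret} at most $R$ if, for every $V\in\D$,
\[
\Regret_T(V)\ :=\ \E\sum_{t:\,V\in\A_t}\ip{\ell_t}{V_t-V}\ \le\ R .
\]
Every algorithm has regret at most $dT$. An algorithm is \emph{no-regret} if $R\le\poly(d)T^{1-\delta}$ for a constant $\delta>0$, and \emph{efficient} if it takes time $\poly(d,T)$ per round.

The adversary is \emph{$f$-bounded} if $|S_t|\le f$ for all $t$. Throughout, $f$ is a constant on which $O(\cdot)$ and $\poly(\cdot)$ may depend, and $\widetilde O(\cdot)$ hides powers of $\log(dT)$.

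A problem is \emph{offline solvable} if a minimizer of $\ip{w}{V}$ over $V\in\D$ can be found in polynomial time for every $w\in\mathbb Q^U$. By giving the sleeping elements a large weight, one can then also minimize over $\A_t$ or detect that it is empty.

\section{Online Agnostic Learning from Certificates}
\label{sec:learning}

Let $\C$ be a class of $\{0,1\}$-valued functions. In each round of online agnostic learning, the learner sees an example $x_t$, outputs $p_t\in[0,1]$, and then sees a label $r_t\in\{\pm1\}$. The output is a deterministic function of what has been seen. The learner has \emph{regret $R$ for $\C$} if, on every sequence of at most $T$ rounds,
\begin{equation}\label{eq:learner}
\sum_t r_t\,(c(x_t)-p_t)\ \le\ R\qquad\text{for all }c\in\C .
\end{equation}
If the label $+1$ is guessed with probability $p_t$, the left side is the expected number of mistakes minus the number of mistakes of $c$.

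Conversely, take a randomized guessing algorithm with expected regret $R$ on every fixed sequence of length $T$. Its probabilities of guessing $+1$ satisfy \eqref{eq:learner}; a shorter sequence can be padded with rounds labeled by $c$, which contribute nonnegative terms. Averaging $T^2$ fresh runs estimates $p_t$ with expected error at most $1/T$.

We construct learners from the following objects. A \emph{history} $h$ is a sequence of at most $T$ pairs $(x_t,r_t)$.

\begin{definition}
A real function $\Psi$ on histories is a \textbf{certificate} for a class $\C$ of real functions if it has the following properties:
\begin{enumerate}
\item {\bf (Domination)} $\sum_t r_t\,c(x_t)\le\Psi(h)$ for every history $h$ and every $c\in\C$.
\item {\bf (Fairness)} $\frac12\Psi(h,(x,+1))+\frac12\Psi(h,(x,-1))\le\Psi(h)$ for every $x$ and every $h$ of length less than $T$.
\end{enumerate}
\end{definition}

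\begin{lemma}\label{lem:cert}
A certificate $\Psi$ for a $\{0,1\}$-valued class gives a learner with regret $\Psi(\emptyset)+1$. In each round the learner evaluates $\Psi$ twice, to additive accuracy $1/T$.
\end{lemma}

\begin{proof}
The learner keeps a history $h$, initially empty. On seeing $x_t$ it computes a number $\alpha_t$ within $1/T$ of $\frac12\Psi(h,(x_t,+1))-\frac12\Psi(h,(x_t,-1))$, and outputs the point $p_t$ of $[0,1]$ nearest to $\alpha_t$. It discards the round if $r_t(\alpha_t-p_t)>0$, and otherwise appends it to $h$.

In a discarded round $(r_t,p_t)$ is $(+1,1)$ or $(-1,0)$, so $r_t(c(x_t)-p_t)\le0$. By fairness, an appended round increases $\Psi$ by at most $r_t\alpha_t+1/T\le r_tp_t+1/T$. Domination now gives $\sum r_tc(x_t)\le\Psi(\emptyset)+1+\sum r_tp_t$, with both sums over the appended rounds.
\end{proof}

\section{General Reduction}
\label{sec:reduction}

For an action $V$, let $c_V(S)=\ind[V\cap S=\emptyset]$. We show that it suffices to learn these functions. The algorithm first predicts, one element at a time, what the comparator would look like if it were awake. It then projects this prediction onto the awake actions.

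For $z\in[0,1]^U$, the minimax theorem gives
\[
\min_{v\in\mathrm{conv}\,\A_t}\|z-v\|_1=\max_{\lambda\in[-1,1]^U}\ \min_{V\in\A_t}\ip{\lambda}{z-V}.
\]
The right side is a linear program for which the offline algorithm is a separation oracle. The ellipsoid method finds optimal primal and dual solutions of such a program in polynomial time \citep[Chapter~6]{GLS88}. So for rational $z$ we can compute a distribution on $\A_t$ with mean $v$, and a vector $\lambda\in[-1,1]^U$, such that
\begin{equation}\label{eq:proj}
\|z-v\|_1\ \le\ \ip{\lambda}{z-V}\qquad\text{for all }V\in\A_t .
\end{equation}

\begin{algorithm}[t]
\caption{\textsc{Sleeping optimization from online agnostic learning}\label{alg}}
\begin{algorithmic}[1]
\REQUIRE An offline algorithm for $(U,\D)$ and a learner whose examples are subsets of $U$.
\STATE Start one copy of the learner for each $(e,b)\in U\times\{0,1\}$.
\FOR{$t=1,2,\dots,T$}
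\STATE Receive $S_t$ and give it to every copy. Let $\hat p_t^{e,b}\in[0,1]$ be the (estimated) output of copy $(e,b)$.
\STATE Set $z_t(e)=\hat p_t^{e,1}/(\hat p_t^{e,0}+\hat p_t^{e,1})$, with $0/0=0$.
\STATE Compute $v_t$ and $\lambda_t$ satisfying \eqref{eq:proj} for $z=z_t$, and play a random $V_t\in\A_t$ with mean $v_t$.
\STATE Receive $\ell_t$ and set $g_t=(\ell_t+\lambda_t)/2$.
\STATE Give copy $(e,b)$ a fresh random label $r_t^{e,b}\in\{\pm1\}$ with mean $g_t(e)\,(z_t(e)-b)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reduction}
Consider an offline solvable problem. Let $\C$ be a class of $\{0,1\}$-valued functions of the sleeping set that contains the zero function. Suppose a learner has regret $R$ for $\C$, and its outputs can be estimated with expected error at most $1/T$. Then, for every $V\in\D$ and every $c\in\C$ with $c\le c_V$, Algorithm~\ref{alg} satisfies
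\[
\E\sum_t c(S_t)\,\ip{\ell_t}{V_t-V}\ \le\ 4d(R+1).
\]
In particular, if $\C$ contains every $c_V$, the per-action regret is at most $4d(R+1)$.
\end{theorem}

\begin{proof}
If $c(S_t)=1$ then $V\in\A_t$, and \eqref{eq:proj} gives
\begin{equation}\label{eq:surrogate}
\ip{\ell_t}{v_t-V}\ \le\ \ip{\ell_t}{z_t-V}+\|z_t-v_t\|_1\ \le\ 2\ip{g_t}{z_t-V}.
\end{equation}
Fix $e\in U$, and let $p_t^{e,b}$ be the exact outputs. Apply \eqref{eq:learner} to copy $(e,V(e))$ with the function $c$, and to copy $(e,1-V(e))$ with the zero function. Adding the two inequalities,
\[
\sum_t r_t^{e,V(e)}c(S_t)\ \le\ 2R+\sum_t\sum_{b\in\{0,1\}} r_t^{e,b}p_t^{e,b}.
\]
The choice of $z_t(e)$ ensures $\sum_b(z_t(e)-b)\,\hat p_t^{e,b}=0$. Therefore
\[
\E\sum_b r_t^{e,b}p_t^{e,b}=\E\Big[g_t(e)\sum_b (z_t(e)-b)\,(p_t^{e,b}-\hat p_t^{e,b})\Big]\le\frac2T ,
\]
and so $\E\sum_t c(S_t)\,g_t(e)\,(z_t(e)-V(e))\le2R+2$. Sum over $e$ and use \eqref{eq:surrogate}. Since $\ell_t$ is chosen without seeing $V_t$, replacing $v_t$ by $V_t$ does not change the expectation.
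\end{proof}

\begin{corollary}\label{cor:converse}
If online agnostic learning of disjunctions over $n$ variables has an algorithm with time $\poly(n,T)$ and expected regret $\poly(n)T^{1-\delta}$, then every offline solvable problem has an efficient no-regret algorithm against unrestricted adversaries.
\end{corollary}

\begin{proof}
Flipping labels and guesses turns the algorithm into one for conjunctions. Encode $S$ by its indicator vector, followed by one variable that is always $1$. Then every $c_V$ and the zero function are conjunctions, and Theorem~\ref{thm:reduction} applies.
\end{proof}

\subsection{Ranking Regret}

The same argument gives a converse to the reduction of \citet{KS14}. In the sleeping experts problem, $\D$ consists of the $d$ singletons. A ranking selects expert $i$ exactly when $i$ is awake and all experts ranked above it are asleep. This event is a conjunction $c_i\le c_{\{i\}}$. Summing Theorem~\ref{thm:reduction} over $i$ bounds the regret against any ranking by $4d^2(R+1)$, where $R$ is the regret for disjunctions over $d+1$ variables.

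\section{Algorithm for Few Sleeping Elements}
\label{sec:few}

Let the examples be tuples $a\in[n]^f$. An \emph{assignment} $u$ consists of functions $u_1,\dots,u_f:[n]\to\{\pm1\}$, and defines the \emph{parity} $u(a)=\prod_{i=1}^f u_i(a(i))$.

\begin{theorem}\label{thm:xor}
Let $f\ge2$, and let $1\le q\le n$ be an integer. Put $\rho=n/q$ and $L=q\ln(3n)+\ln T$. The class of parities on $[n]^f$ has a nonnegative certificate $\Psi$ with
\[
\Psi(\emptyset)=O\Big(\sqrt{TL\rho^{f/2}}\Big).
\]
It can be evaluated to additive accuracy $1/T$ in time $\poly(n^q,T)$.
\end{theorem}

If $T\le L\rho^{f/2}$, the constant function $T$ is such a certificate, so assume $T>L\rho^{f/2}$. For $j=1,\dots,f$ define
\[
\kappa_j=\max(f/2-j,\,0),\qquad G_j=L\rho^{f/2-\kappa_j},\qquad W_j=T\rho^{\kappa_j},\qquad m_j=\lceil T/G_j\rceil .
\]
Then $G_1=L\rho\ge n$, $m_j\le 2T/G_j$, and $G_jW_j=TL\rho^{f/2}$.

The plan is to divide the rounds into groups whose tuples agree on some $j$ positions, with $O(G_j)$ groups for each set of positions. A matrix potential will certify that the squared sums over the groups add up to $O(W_j)$ for every assignment. Cauchy--Schwarz then finishes the proof.

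\subsection{Grouping the Rounds}

Rounds $s$ and $t$ \emph{agree on} $J\subseteq[f]$ if $a_s(i)=a_t(i)$ for all $i\in J$.

\begin{definition}
A \textbf{grouping} with nonempty core $J\subseteq[f]$ is a rule that places some of the rounds into disjoint groups, subject to the following:
\begin{enumerate}
\item {\bf (Online)} The placement of round $t$ depends only on $a_1,\dots,a_t$ and is never changed.
\item {\bf (Core)} All rounds in a group agree on $J$.
\item {\bf (Spread)} For every $J'\supseteq J$, a set of rounds in one group that agree on $J'$ has size at most $m_{|J'|}$.
\end{enumerate}
\end{definition}

Call $J$ \emph{crowded} at round $t$ if $|J|\ge2$ and at least $m_{|J|}$ earlier rounds agree with $t$ on $J$. The \emph{type} of $t$ is a largest crowded set, with ties broken in a fixed order, or $\{1\}$ if no set is crowded. The \emph{base grouping} $\pi_J$ separates the rounds of type $J$ by their values on $J$, and cuts each resulting list, in order of arrival, into blocks of $m_{|J|}$ rounds. The last block of a list may be shorter.

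\begin{lemma}\label{lem:base}
The rule $\pi_J$ is a grouping with core $J$, and it has at most $2G_{|J|}$ groups.
\end{lemma}

\begin{proof}
The first two properties, and spread for $J'=J$, hold by construction. Suppose more than $m_{|J'|}$ rounds of type $J$ agree on some $J'\supsetneq J$. Then $J'$ is crowded at the last of them, contradicting its type.

Let $j=|J|$. There are at most $T/m_j\le G_j$ full blocks, and at most one other block per list. If $j=1$, there are at most $n\le G_1$ lists. If $j\ge2$, the value defining a list occurs in at least $m_j$ rounds, so there are at most $T/m_j\le G_j$ lists.
\end{proof}

Let $\pi$ be a grouping with core $J$, let $\tau\in\{0,\dots,T\}$, and let $J'\supseteq J$. Define $\pi[\tau,J']$ by keeping only the first $\tau$ rounds of each group of $\pi$, and splitting them according to their values on $J'$. This is a grouping with core $J'$.

Let $\Pi$ consist of the groupings obtainable from base groupings by repeating this operation any number of times. An operation that does not enlarge the core merges with the next one, because $\pi[\tau,J][\tau',J']=\pi[\min(\tau,\tau'),J']$. So at most $f$ operations are ever needed. We list $\Pi$ by these short descriptions, allowing repetitions, and the list has length $O(T^f)$.

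Given a history and an assignment $u$, put $\sigma_t=r_tu(a_t)$ and
\[
Q_\pi=\sum_{\text{groups $B$ of }\pi}\Big(\sum_{t\in B}\sigma_t\Big)^2,
\qquad
\Gamma=\max_{\pi\in\Pi}\frac{Q_\pi}{W_{j(\pi)}},
\]
where $j(\pi)$ is the size of the core of $\pi$. Every round lies in exactly one base grouping. Hence Cauchy--Schwarz and Lemma~\ref{lem:base} give
\begin{equation}\label{eq:cs}
\Big|\sum_t\sigma_t\Big|\ \le\ \sum_J\sqrt{2G_{|J|}\,Q_{\pi_J}}\ \le\ 2^f\sqrt{TL\rho^{f/2}}\,\sqrt{2\Gamma}.
\end{equation}
It remains to certify an upper bound on $\Gamma$ that is valid for all $u$.

\subsection{The Matrices}

Let $\HH_0$ and $\HH_1$ be the spaces of real functions on $[n]^{q-1}$ and $[n]^q$, each with the inner product $\ip{\phi}{\phi'}=\E_w[\phi(w)\phi'(w)]$ for uniform $w$. For $e\in[n]$ define $C_e:\HH_0\to\HH_1$ by
\[
(C_e\phi)(w)=\rho\sum_{b=1}^q\ind[w_b=e]\,\phi(w_{-b}),
\]
where $w_{-b}$ is $w$ with its $b$th entry deleted. For $v:[n]\to\{\pm1\}$, let $\psi_v^0\in\HH_0$ and $\psi_v^1\in\HH_1$ be the unit vectors $w\mapsto\prod_b v(w_b)$. Then
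\begin{equation}\label{eq:creation}
C_e^*\psi_v^1=v(e)\,\psi_v^0,
\qquad
\ip{C_e\psi_v^0}{C_{e'}\psi_v^0}=v(e)v(e')\Big(1-\frac1q+\rho\,\ind[e=e']\Big).
\end{equation}
The first identity holds because $\ip{C_e\phi}{\psi_v^1}=\rho\,(q/n)\,v(e)\ip{\phi}{\psi_v^0}$ for every $\phi$. For the second, let $N_e(w)$ count the occurrences of $e$ in $w$. Then $C_e\psi_v^0=v(e)\rho N_e\psi_v^1$, and $\E[N_eN_{e'}]=q(q-1)/n^2+(q/n)\ind[e=e']$.

Fix $\pi\in\Pi$ with core $J$, and let $j=|J|$ and $p=f-j$. Split $[f]\setminus J$ into sets $I_1$ and $I_2$ of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Put
\[
\K=\HH_0^{\otimes I_1}\otimes\HH_1^{\otimes I_2},\qquad
\K'=\HH_1^{\otimes I_1}\otimes\HH_0^{\otimes I_2},\qquad
M_t=\bigotimes_{i\in I_1}C_{a_t(i)}\otimes\bigotimes_{i\in I_2}C_{a_t(i)}^*\ :\ \K\to\K'.
\]
When $p=0$, both spaces are $\mathbb R$ and $M_t=1$. If $\pi$ places round $t$ in a group, let $B_t$ be the set of earlier rounds in that group. Otherwise let $B_t=\emptyset$. Define
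\[
H_t=\sum_{s\in B_t}r_sM_s,\qquad
X_t^\pi=\begin{pmatrix}0&M_t^*\otimes H_t\\ M_t\otimes H_t^*&0\end{pmatrix}.
\]
The operator $X_t^\pi$ is self-adjoint on $(\K\otimes\K')\oplus(\K'\otimes\K)$, a space of dimension at most $2n^{2qf}$. It depends on $a_1,\dots,a_t$ and $r_1,\dots,r_{t-1}$, but not on $r_t$ or on $u$.

\begin{lemma}\label{lem:variance}
For every history, every assignment $u$, and every $\pi\in\Pi$ with core of size $j$, there is a unit vector $\zeta$ such that
\[
Q_\pi\ \le\ T+2\sum_t r_t\ip{\zeta}{X_t^\pi\zeta}
\qquad\text{and}\qquad
\sum_t\|X_t^\pi\zeta\|^2\ \le\ \frac{2^f\,\Gamma\,W_j^2}{L}.
\]
\end{lemma}

\begin{proof}
Let $\xi\in\K$ and $\xi'\in\K'$ be the product vectors whose factor at position $i$ is $\psi_{u_i}^0$ or $\psi_{u_i}^1$, according to the space at that position. Put $\zeta=(\xi\otimes\xi',\ \xi'\otimes\xi)/\sqrt2$.

Write $\chi_t=\prod_{i\notin J}u_i(a_t(i))$. By \eqref{eq:creation}, $\ip{\xi'}{M_t\xi}=\chi_t$. Two rounds in the same group agree on $J$, so they satisfy $r_sr_t\chi_s\chi_t=\sigma_s\sigma_t$. Hence
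\[
r_t\ip{\zeta}{X_t^\pi\zeta}=r_t\ip{\xi'}{M_t\xi}\ip{\xi}{H_t^*\xi'}=\sigma_t\sum_{s\in B_t}\sigma_s .
\]
Expanding the squares in $Q_\pi$ proves the first inequality.

For the second, let $B$ be a subset of a group and let $I\subseteq[f]\setminus J$. Split $B$ into classes according to the values on $I$, and let $D_I(B)$ be the sum over the classes of $(\sum_{s\in\text{class}}\sigma_s)^2$. By \eqref{eq:creation},
\[
\Big\|\sum_{s\in B}r_sM_s\xi\Big\|^2
=\sum_{s,s'\in B}\sigma_s\sigma_{s'}\prod_{i\in I_1}\Big(1-\frac1q+\rho\,\ind[a_s(i)=a_{s'}(i)]\Big)
\le\sum_{I\subseteq I_1}\rho^{|I|}D_I(B).
\]
Here we expanded the product and used $D_I(B)\ge0$. Also $\|M_t\xi\|^2\le(2\rho)^{|I_1|}$, because $\rho\ge1$. The same bounds hold for the adjoints applied to $\xi'$, with $I_2$ in place of $I_1$. Therefore
\begin{align}
\|X_t^\pi\zeta\|^2
&=\tfrac12\|M_t\xi\|^2\|H_t^*\xi'\|^2+\tfrac12\|M_t^*\xi'\|^2\|H_t\xi\|^2\notag\\
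&\le\tfrac12(2\rho)^{|I_1|}\sum_{I\subseteq I_2}\rho^{|I|}D_I(B_t)
+\tfrac12(2\rho)^{|I_2|}\sum_{I\subseteq I_1}\rho^{|I|}D_I(B_t).\label{eq:onestep}
\end{align}
A group has at most $m_j$ rounds. For each $\tau$ it contains at most one round $t$ with $|B_t|=\tau$, and then $B_t$ consists of its first $\tau$ rounds. Since $\pi[\tau,J\cup I]\in\Pi$,
\begin{equation}\label{eq:closure}
\sum_t D_I(B_t)\ \le\ \sum_{\tau=0}^{m_j-1}Q_{\pi[\tau,J\cup I]}\ \le\ m_j\,\Gamma\,T\rho^{\kappa_{j+|I|}}.
\end{equation}
Sum \eqref{eq:onestep} over $t$ and apply \eqref{eq:closure}. In each resulting term the exponent of $\rho$ is $\nu+|I|+\kappa_{j+|I|}$, where $I$ lies in one of $I_1,I_2$ and $\nu$ is the size of the other. This exponent is at most $p$, as two cases show:
\begin{enumerate}
\item If $\kappa_{j+|I|}=0$, it equals $\nu+|I|\le p$.
\item Otherwise it equals $\nu+f/2-j\le(p+1)/2+f/2-j=p-(j-1)/2\le p$.
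\end{enumerate}
The numerical coefficients in \eqref{eq:onestep} add up to $2^p\le2^{f-1}$. Using $m_j\le2T/G_j$, we obtain
\[
\sum_t\|X_t^\pi\zeta\|^2\ \le\ \frac{2^f\,\Gamma\,T^2\rho^{p}}{G_j}
\ =\ \frac{2^f\,\Gamma\,T^2\rho^{f/2-j+\kappa_j}}{L}\ \le\ \frac{2^f\,\Gamma\,W_j^2}{L}.\qedhere
\]
\end{proof}

\subsection{The Certificate}

We use a consequence of Lieb's concavity theorem \citep[Corollary~3.3]{Tropp12}. For a fixed self-adjoint matrix $A$ and a random self-adjoint matrix $Z$, it states that $\E\tr\exp(A+Z)\le\tr\exp(A+\log\E e^Z)$. We also have $\log\cosh X\preceq X^2/2$, and $\tr\exp$ is monotone in the semidefinite order. So for all self-adjoint $X,Y$ and a uniform sign $r$,
\begin{equation}\label{eq:lieb}
\E_r\tr\exp\big(Y+rX-X^2/2\big)\ \le\ \tr\exp Y .
\end{equation}
No bound on the norm of $X$ is required.

\begin{proof}[Proof of Theorem~\ref{thm:xor}]
For $\pi\in\Pi$ let $\eta_\pi=L/(2^{f+1}W_{j(\pi)})$, and define
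\[
Y_\pi=\sum_t\Big(\eta_\pi r_tX_t^\pi-\tfrac12\eta_\pi^2(X_t^\pi)^2\Big),\qquad
\Phi=\sum_{\pi\in\Pi}\tr\exp Y_\pi,
\]
\[
\Psi=2^f\sqrt{TL\rho^{f/2}}\,\Big(2+\frac{2^{f+2}\ln\Phi}{L}\Big).
\]
The operators $X_t^\pi$ do not depend on $r_t$. So $\Phi$ is fair by \eqref{eq:lieb}, and $\Psi$ is fair by concavity of the logarithm.

To prove domination, fix a history and an assignment. Let $\pi$ attain the maximum in $\Gamma$, let $j=j(\pi)$, and take $\zeta$ from Lemma~\ref{lem:variance}. The largest eigenvalue of $Y_\pi$ is at most $\ln\Phi$, so $\ip{\zeta}{Y_\pi\zeta}\le\ln\Phi$. Together with the lemma, this gives
\[
\Gamma W_j=Q_\pi\ \le\ T+\frac{2\ln\Phi}{\eta_\pi}+\eta_\pi\sum_t\|X_t^\pi\zeta\|^2
\ \le\ W_j\Big(1+\frac{2^{f+2}\ln\Phi}{L}+\frac\Gamma2\Big).
\]
Hence $\sqrt{2\Gamma}\le1+\Gamma/2\le2+2^{f+2}\ln\Phi/L$. By \eqref{eq:cs}, $|\sum_t r_tu(a_t)|\le\Psi$. This proves domination and nonnegativity.

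On the empty history, $\Phi$ is the sum of the dimensions, which is $O(T^fn^{2qf})$. Thus $\ln\Phi=O(L)$, and $\Psi(\emptyset)$ is as claimed. Finally, $\ln\Phi$ changes by at most $\delta$ when every eigenvalue changes by at most $\delta$. So it suffices to approximate, to inverse-polynomial accuracy, the eigenvalues of $O(T^f)$ explicit matrices of dimension at most $2n^{2qf}$.
\end{proof}

The theorem also has an offline consequence. Take any $T$ XOR clauses of arity $f$ over $n$ variables, with independent uniform signs. Fairness and Markov's inequality give $\Psi\le100\,\Psi(\emptyset)$ with probability at least $0.99$. So once $T\ge C\varepsilon^{-2}L\rho^{f/2}$ for a suitable constant $C$, the value of $\Psi$ proves that no assignment satisfies more than a $\frac12+\varepsilon$ fraction of the clauses. For odd $f$, the corresponding bound of \citet{HKM23} has $\varepsilon^{-4}$ in place of $\varepsilon^{-2}$.

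\subsection{The Regret Bound}

\begin{theorem}\label{thm:upper}
Consider an offline solvable problem, a constant $f\ge2$, and an integer $1\le q\le d$. There is an algorithm with time $\poly(d^q,T)$ per round whose per-action regret against every $f$-bounded adversary is
\[
O\Big(d\sqrt{T\,(q\log d+\log T)\,(d/q)^{f/2}}\Big).
\]
In particular, for every $\gamma\in[0,1)$, time $\poly(d,T)2^{O(d^\gamma)}$ suffices for regret $\widetilde O(d\sqrt{Td^{\beta}})$, where
\[
\beta=\beta(f,\gamma):=\gamma+(1-\gamma)f/2 .
\]
\end{theorem}

\begin{proof}
Let $n=d+1$, and identify $[n]$ with $U$ together with a dummy element. Encode a sleeping set $S$ as a tuple $a\in[n]^f$ by listing its elements and padding with the dummy. For an action $V$, let $v(e)=-1$ if $e\in V$ and $v(e)=1$ otherwise. Then
\[
c_V(S)=\prod_{i=1}^f\frac{1+v(a(i))}{2}
\]
is an average of $2^f$ parities. So the certificate of Theorem~\ref{thm:xor} dominates every $c_V$. Being nonnegative, it also dominates the zero function. Lemma~\ref{lem:cert} and Theorem~\ref{thm:reduction} give the first claim. For the second, take $q=\lceil d^\gamma/\log_2 d\rceil$.
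\end{proof}

\section{General Hardness Result}
\label{sec:hardness}

An instance of \emph{noisy $f$-XOR} consists of $m$ pairs $(K_i,y_i)$, where the $K_i$ are independent uniform $f$-subsets of $[n]$. In the \emph{null} case, the $y_i$ are independent uniform signs. In the \emph{planted} case, a uniform $x\in\{\pm1\}^n$ is drawn, and $y_i$ is $x(K_i):=\prod_{e\in K_i}x_e$, flipped independently with probability $1/4$.

\begin{hypothesis}\label{hyp}
Let $f\ge2$, $\gamma\in[0,1)$ and $\varepsilon\in(0,1)$. With $m=\lfloor n^{\beta(f,\gamma)-\varepsilon}\rfloor$, no randomized algorithm running in time $\poly(n)2^{O(n^\gamma)}$ distinguishes the two cases with constant advantage for all large $n$.
\end{hypothesis}

This is the quantitative form of the sparse parity assumption that originates with \citet{Feige02} and \citet{Alekhnovich03}. It asserts that the known trade-off for random instances cannot be improved by a polynomial factor. The sum-of-squares lower bounds of \citet{KMOW17} support it.

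\begin{definition}
A problem is \textbf{linearly shattering} if, given $N$, one can construct in polynomial time an instance with $d=O(N)$ and a set $E\subseteq U$ of size $N$ such that every subset of $E$ has the form $V\cap E$ for some $V\in\D$.
\end{definition}

As in \citet{KLP16}, the proof uses a small family of actions of which exactly one is awake in each round. To reach long horizons, we repeat each equation many times, with a signal too weak to be learned during the repetitions.

\begin{theorem}\label{thm:lower}
Assume Hypothesis~\ref{hyp}, and consider a linearly shattering problem. Fix $f\ge2$, $\gamma\in[0,1)$, $\varepsilon\in(0,1)$, and an efficiently computable horizon $T=T(d)\le\poly(d)$. No algorithm with time $\poly(d,T)2^{O(d^\gamma)}$ per round has, for all large $d$, per-action regret at most
\[
R=d^{1-\varepsilon}\min\Big(T,\ \sqrt{Td^{\beta(f,\gamma)}}\Big)
\]
against all $f$-bounded adversaries, even those that fix their sequence in advance.
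\end{theorem}

\begin{proof}
Suppose such an algorithm exists. Given an instance of noisy $f$-XOR, keep its first $m=\min(T,\lfloor n^{\beta-\varepsilon}\rfloor)$ pairs. Put $b=\lfloor T/m\rfloor$ and $\theta=1/(8\sqrt b)$. Construct an instance with $N=(f+1)n$, so that $d=\Theta(n)$. Split its shattered set into a part $E_1$, labeled by $[f]\times[n]$, and a part $E_2$ of size $n$.

Pair $i$ generates a block of $b$ rounds. Writing $K_i=\{e_1<\dots<e_f\}$, the sleeping set throughout the block is $\{(1,e_1),\dots,(f,e_f)\}$. In each round $t$ of the block we draw a fresh sign $r_t$ with mean $\theta y_i$. Every element of $E_2$ gets loss $-r_t$, and every other element gets loss $0$. Rounds after the first $mb$ have zero losses. An awake action always exists, because some action avoids $E_1$.

Let $i(t)$ be the block containing round $t$, and define
\[
w_t=\frac{|V_t\cap E_2|}{n}\in[0,1],\qquad Z=\frac1{mb}\sum_{t\le mb}y_{i(t)}w_t\in[-1,1].
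\]
We answer ``planted'' with probability $(1+Z)/2$. This test takes time $\poly(n)2^{O(n^\gamma)}$. We bound $\E Z$ in the two cases.
\begin{enumerate}
\item In the null case, fix a round $t$ in block $i$. Condition on the sets $K_1,\dots,K_m$, the signs of the earlier blocks, and the coins of the algorithm. All of these are independent of $y_i$. Then $w_t$ is a function of fewer than $b$ independent signs with mean $\theta y_i$. The relative entropy between signs with means $\theta$ and $-\theta$ is $\theta\ln\frac{1+\theta}{1-\theta}\le4\theta^2$. By Pinsker's inequality,
\[
\E[y_iw_t]=\tfrac12\big(\E[w_t\mid y_i=1]-\E[w_t\mid y_i=-1]\big)\le\tfrac12\sqrt{2b\theta^2}\le\tfrac18 .
\]
So $\E Z\le1/8$.

\item In the planted case, choose for each $\omega\in\{\pm1\}^f$ an action $V_\omega$ with
\[
V_\omega\cap E_1=\{(j,e):x_e\ne\omega_j\},\qquad
V_\omega\cap E_2=\begin{cases}E_2&\text{if }\prod_j\omega_j=1,\\ \emptyset&\text{otherwise.}\end{cases}
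\]
In block $i$ exactly one of these actions is awake, the one with $\omega=(x_{e_1},\dots,x_{e_f})$. Its loss in round $t$ is $-nr_t\ind[x(K_i)=1]$. Apply the regret bound to these $2^f$ actions for each fixed $x$ and fixed sequence, and then average. This gives
\[
n\;\E\sum_{t\le mb}r_t\big(\ind[x(K_{i(t)})=1]-w_t\big)\ \le\ 2^fR .
\]
Since $r_t$ is fresh, it can be replaced by $\theta y_{i(t)}$ in this expectation. Moreover $\E\big[y_i\ind[x(K_i)=1]\big]=1/4$. Therefore
\[
\E Z\ \ge\ \frac14-\frac{2^{f+3}R}{nm\sqrt b}.
\]
We have $m\sqrt b\ge\sqrt{mT/2}=\Omega\big(d^{-\varepsilon/2}\min(T,\sqrt{Td^\beta})\big)$. So $\E Z\ge1/4-O(d^{-\varepsilon/2})$.
\end{enumerate}
The test has advantage at least $1/16-o(1)$, contradicting Hypothesis~\ref{hyp}.
\end{proof}

It follows that against unrestricted adversaries the known exponential-time algorithms are essentially optimal.

\begin{corollary}\label{cor:exp}
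Under Hypothesis~\ref{hyp}, no linearly shattering problem has a no-regret algorithm with time $\poly(d,T)2^{O(d^\gamma)}$ per round, for any $\gamma<1$.
\end{corollary}

\begin{proof}
Suppose the regret is at most $d^cT^{1-\delta}$. For $T=d^{\lceil c/\delta\rceil}$ it is at most $T$. Choose $f$ with $\beta(f,\gamma)\ge\lceil c/\delta\rceil$. The minimum in Theorem~\ref{thm:lower} then equals $T$, and the theorem with $\varepsilon=1/2$ gives a contradiction.
\end{proof}

\section{Consequences for Specific Problems}
\label{sec:specific}

\citet[Theorem~1 and Section~5]{KLP16} prove that, for each of the six problems below, an efficient no-regret algorithm yields one for online agnostic learning of disjunctions. All six are offline solvable. By Corollary~\ref{cor:converse}, they are therefore polynomially equivalent to that learning problem and to one another. Since losses may be negative, we take paths in acyclic graphs and matchings of maximum size. The hard instances of \citet{KLP16} have this form.

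Five of the problems are also linearly shattering. For these, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, under Hypothesis~\ref{hyp} and for polynomially bounded $T$, the best regret in time $\poly(d,T)2^{O(d^\gamma)}$ against $f$-bounded adversaries is
\[
d^{1\pm o(1)}\min\Big(T,\ \sqrt{T\,d^{\gamma+(1-\gamma)f/2}}\Big).
\]
In each of the five instances, $U$ consists of $N$ pairs, and every choice of one element per pair is an action. The first elements of the pairs form the shattered set.

\paragraph{Online Shortest Path.} The offline problem is solved by dynamic programming. The instance is a chain of $N$ pairs of parallel edges.

\paragraph{Online Minimum Spanning Tree.} The offline problem is solved greedily. The instance is the same chain, undirected.

\paragraph{Online $k$-Subsets.} The offline problem is solved by sorting. The instance has $d=2N$ and $k=N$.

\paragraph{Online Bipartite Matching.} The offline problem is a minimum-cost flow problem. The instance consists of $N$ disjoint paths of two edges.

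\paragraph{Online Minimum Cut.} An action is any edge set that separates two given terminals. The offline algorithm takes all edges of negative weight, together with a minimum cut of the remaining graph. The instance joins the terminals by $N$ internally disjoint paths of two edges.

\paragraph{Online $k$-Truncated Permutations.} The offline problem is an assignment problem, so the equivalence and Theorem~\ref{thm:upper} apply. Actions have at most $\sqrt d$ elements here, and we do not claim that the dependence on $d$ is tight.

\section{Conclusion}

We have shown that online agnostic learning of disjunctions is the only computational obstacle that sleeping adds to combinatorial optimization. When a bounded number of elements sleep in each round, we found the whole trade-off between running time and regret, and its exponent is the one that governs random XOR formulas.

Two limitations remain. The lower bound rests on an average-case hypothesis, and we do not know how to obtain the same exponent from a worst-case assumption. Also, against unrestricted adversaries we have not determined the total time needed to make the average regret small when superpolynomially many rounds are allowed. Theorem~\ref{thm:reduction} reduces that question to the corresponding one for disjunctions.

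\end{document}
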